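\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\vw{\mathbf{w}}
\def\vv{\mathbf{v}}
\def\ve{\mathbf{e}}
\def\vz{\mathbf{z}}
\def\vone{\mathbf{1}}
\def\norm#1{\|#1\|}

\title{One Error Suffices: A Short Proof that Lucky ReLU Nodes Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Tian, Jiang, Gong and Morcos (2019): in an over-parameterized 2-layer ReLU student whose nodes overlap little, the nodes that start near the teacher converge to it linearly, and the fan-out weights of the others vanish. Once the teacher is padded with nodes of zero fan-out, a single error, covering both layers and all nodes, contracts at every step. One lemma replaces the original six. The printed statement needs repairs, as we show by examples. We obtain its conclusion and its rate under its own conditions, up to these repairs and an absolute factor in the overlap bounds. The proof also gives a larger basin of attraction and, as the overlap tends to zero, the sharp rate.
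\end{abstract}

\section{Introduction}

Wide networks are easy to train, and much of a trained network can be pruned. Which nodes do the learning, and what becomes of the rest? Tian et al.~\cite{luck} study these questions in a teacher-student setting. Their main result (Theorem~5 there) concerns a 2-layer student with one \emph{lucky} node near each teacher node. If different nodes are rarely active together, the lucky nodes recover the teacher at a linear rate, and the other nodes lose their fan-out weights.

The argument in~\cite{luck} uses six lemmas. It treats lucky and unlucky nodes separately in each layer, keeps four interaction constants per layer, and relies on a quadratic estimate that is justified by a picture. In this paper we use one lemma and one short induction. Three observations make this possible.

\textbf{Unlucky nodes have teachers too}. Give each unlucky node a teacher at its initial position, with fan-out zero. The dynamics is unchanged, and the two networks now have the same width.

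\textbf{One error}. Multiply the error in each node's direction by the size of its teacher's fan-out, and take the maximum of these products and of all fan-out errors. The directions of unlucky nodes, which have no target, drop out. This one number bounds every interaction between nodes, and it contracts (Lemma~\ref{lem:step}).

\textbf{No quadratic estimate}. A node's own direction error pushes its fan-out away from the target. Its own fan-out error, however, only changes the speed at which it turns. The coupling is thus triangular, and a constant weight on the direction errors absorbs it. So we can discard the quadratic estimate, which is false in general (Sec.~\ref{sec:positive}).

Theorem~\ref{thm:main} is the resulting statement, and Theorem~\ref{thm:source} puts it in the form of~\cite{luck}. Read literally, the original theorem is vacuous, and its rate fails for small fan-out weights once the vacuity is removed. Sec.~\ref{sec:source} lists every difference between the two statements.

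We keep three ideas of~\cite{luck}: using an unlucky node's initial position as its reference, splitting updates into self and cross terms, and bounding drift by a geometric series. Drift bounds of this kind are standard~\cite{du,oymak}, and Wang~\cite{wang} uses one for redundant nodes with a single teacher node and Gaussian input. Contraction in a weighted maximum norm is classical~\cite{bt}. We know of no other proof of the theorem. The follow-up~\cite{tian} proves specialization at points of small gradient, rather than convergence of the dynamics. The results of~\cite{zhou,xu} assume Gaussian input, let several students share a teacher node, and have sublinear rates.

\section{Mathematical Framework}

\textbf{Notation}. The input $x$ has finite second moments. The teacher has $m\ge1$ hidden nodes with unit weights $\vw_j^*$ and fan-out vectors $\vv_j^*$. The student has $n>m$ hidden nodes with unit weights $\vw_j$ and fan-out vectors $\vv_j$. The lucky set is $[u]=\{1,\dots,m\}$, and $[r]$ is the rest. We write $W=[W_u,W_r]$ for the matrix with columns $\vw_j$, and $V$, split into $V_u$ and $V_r$, for the matrix with rows $\vv_j^T$. With $\sigma$ the ReLU, let
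\[
\psi_d(\vw,\vw')=\Pr[\vw^Tx>0,\ \vw'^Tx>0],\qquad
\psi_l(\vw,\vw')=\mathbb{E}[\sigma(\vw^Tx)\sigma(\vw'^Tx)].
\]
Put $d_{jk}=\psi_d(\vw_j,\vw_k)$, $d^*_{jk}=\psi_d(\vw_j,\vw^*_k)$ and $d^{**}_{jk}=\psi_d(\vw^*_j,\vw^*_k)$. Define $l_{jk}$, $l^*_{jk}$ and $l^{**}_{jk}$ from $\psi_l$ in the same way. Superscripts $0$, $t$ and $+$ denote initial, current and next values.

\textbf{Padding}. For $j\in[r]$, set $\vw_j^*=\vw_j^0$ and $\vv_j^*=0$.

\textbf{Dynamics}. The system of~\cite{luck} is $\dot W=W^*H^*-WH$, $\dot V=L^*V^*-LV$, with $\dot\vw_j$ projected by $P_j=I-\vw_j\vw_j^T$. After padding it reads
\begin{equation}\label{eq:dyn}
\dot\vw_j=P_j\sum_{k=1}^n\left(d^*_{jk}\vw_k^*\vv_k^{*T}-d_{jk}\vw_k\vv_k^T\right)\vv_j,
\qquad
\dot\vv_j=\sum_{k=1}^n\left(l^*_{jk}\vv_k^*-l_{jk}\vv_k\right).
\end{equation}
As in~\cite{luck}, the $\vw_j$ are kept at unit length, so a step with learning rate $\eta>0$ is
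\[
\vw_j^+=\frac{\vw_j+\eta\dot\vw_j}{\norm{\vw_j+\eta\dot\vw_j}},\qquad \vv_j^+=\vv_j+\eta\dot\vv_j.
\]
The student \emph{converges with rate} $q$ if $\norm{W^t_u-W^*}+\norm{V^t_u-V^*}+\norm{V^t_r}=O(q^t)$, where $W^*,V^*$ are the unpadded teacher weights.

\textbf{Error}. For every node let
\[
\delta_j=\norm{\vw_j-\vw_j^*},\quad \theta_j=\angle(\vw_j,\vw_j^*),\quad y_j=\norm{\vv_j-\vv_j^*},\quad b_j=\norm{\vv_j^*},\quad h_j=\vv_j^T\vv_j^*,
\]
so that $\cos\theta_j=1-\delta_j^2/2$. Fix bounds $0<b\le b_j\le B$ for $j\in[u]$. For a weight $\omega\ge1$, our error is
\[
\Phi_\omega=\max_{1\le j\le n}\max\{y_j,\ \omega b_j\delta_j\}.
\]
For any $\omega$, convergence with rate $q$ is equivalent to $\Phi^t_\omega=O(q^t)$.

\section{Analysis of the Dynamics}

We use the Lipschitz and overlap assumptions of~\cite{luck}, the first only locally. Let $U_j$ be the cap of unit vectors within distance $\rho$ of $\vw_j^*$, where $0<\rho<\sqrt2$. The index $i$ always ranges over $\{d,l\}$.

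\begin{assumption}[Lipschitz condition]\label{as:lip}
For all $j,k$, all $\vw\in U_j$ and all $\vw',\vw''\in U_k$,
\[
|\psi_i(\vw,\vw')-\psi_i(\vw,\vw'')|\le K_i\,\psi_i(\vw,\vw')\,\norm{\vw'-\vw''}.
\]
\end{assumption}

\begin{assumption}[Small overlap]\label{as:overlap}
All $d^{**}_{jj}$ and $l^{**}_{jj}$ are positive. For all $j\ne k$ in $\{1,\dots,n\}$, $d^{**}_{jk}\le\epsilon_d\,d^{**}_{jj}$ and $l^{**}_{jk}\le\epsilon_l\,l^{**}_{jj}$, where $\epsilon_d,\epsilon_l>0$.
\end{assumption}

In~\cite{luck} the Lipschitz condition is stated without a domain. It cannot be global: $\psi_i(\vw,-\vw)=0$ would force $\psi_i\equiv0$. Antipodal pairs likewise rule out $\rho\ge\sqrt2$ in dimension at least two.

Define
\[
\Lambda_i=1+K_i\rho,\qquad \mu_i=(n-1)(2+K_i)\Lambda_i^4\,\epsilon_i,\qquad \lambda=\min_{i,j}\frac{\psi_i(\vw_j^*,\vw_j^*)}{\Lambda_i^2}.
\]
Let $\tau_j=l^*_{jj}/l_{jj}$. For $0\le s\le\rho$, let $\kappa(s)\ge0$ be the least constant such that $|\tau_j-1|\le\kappa(s)\delta_j$ whenever $j\in[u]$ and $\delta_j\le s$. Let $\kappa_0=\lim_{s\downarrow0}\kappa(s)$. Assumption~\ref{as:lip} gives $\kappa_0\le\kappa(\rho)\le K_l$, and $\tau_j\ge1/\Lambda_l$ on $U_j$.

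\subsection{Contraction of the Error}

\begin{theorem}[Contraction]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:overlap} hold. Take $\omega\ge1$, $E\ge\Phi^0_\omega$ and $c>0$ with $h_j^0\ge cb_j^2$ for $j\in[u]$. Suppose that $\gamma_1>0$ satisfies
\begin{gather}
\gamma_1\le b^2\left[c\,(1-\rho^2/2)-\omega\mu_d(1+E/b)\right],\qquad
\gamma_1\le1-\kappa(\rho)/\omega-\mu_l,\label{eq:margin}\\
c\le\frac1{\Lambda_l}-\frac{\mu_lE}{b},\qquad
D:=\frac{\mu_d(B+E)E}{\lambda\gamma_1}<\rho-\max_j\delta_j^0.\label{eq:stay}
\end{gather}
Let $\eta B(B+E)\le2/3$ and $\eta\norm{\mathbb{E}[xx^T]}\le1$. Then:
\begin{enumerate}
\item[(a)] For all $t$ and $j$, $\Phi_\omega^t\le E(1-\eta\lambda\gamma_1)^t$ and $\delta_j^t\le\delta_j^0+D$. In particular $W_u\to W^*$, $V_u\to V^*$ and $V_r\to0$.
\item[(b)] Put $D_j=0$ on $[u]$ and $D_j=D$ on $[r]$. The student converges with rate $1-\eta\nu$ for every $\nu>0$ such that, for some $\omega'\ge1$,
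\[
\nu<\min_{j\in[u]}d^{**}_{jj}b_j^2(1-\omega'\mu_d)
\quad\text{and}\quad
\nu<\min_j\frac{l^{**}_{jj}}{(1+K_lD_j)^2}\left(1-\frac{\kappa_0}{\omega'}-\mu_l\right).
\]
\end{enumerate}
\end{theorem}

The proofs are in the Appendix. We note two consequences.

\textbf{Basin of attraction}. Suppose only that $\delta_j^0<\rho$ and $h_j^0>0$ on $[u]$, with $V_r^0$ arbitrary. Take $\omega=1+2K_l$, then $c$ small, then $\gamma_1$ small. With the other constants fixed, Eqns.~\ref{eq:margin} and~\ref{eq:stay} hold once $\epsilon_d$ and $\epsilon_l$ are small enough. So a lucky fan-out only has to make an acute angle with its target.

\textbf{Sharp rate}. In the same limit $D\to0$. Taking $\omega'$ large, part (b) reaches every $\nu$ below
\[
\nu_0=\min\Big\{\min_{j\in[u]}d^{**}_{jj}b_j^2,\ \min_jl^{**}_{jj}\Big\}.
\]
Sec.~\ref{sec:disjoint} shows that $\nu_0$ cannot be improved.

\subsection{The Over-Parameterization Theorem in Its Original Form}\label{sec:source}

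A choice of $\omega$, $E$ and $c$ turns Theorem~\ref{thm:main} into the theorem of~\cite{luck}.

\begin{theorem}[Over-parameterization]\label{thm:source}
Assume that $\theta_j^0\le\theta_0<\pi/2$ and $y_j^0\le B_{\delta v}<b$ on $[u]$, and that $\norm{\vv_j^0}\le B$ on $[r]$. Let $\delta_0=2\sin(\theta_0/2)$ and $A_i=C(n-1)(1+K_i)\epsilon_i$, with the absolute constant $C=10^6$. Suppose that $\gamma,\bar\lambda>0$ satisfy
\begin{align}
\gamma&\le b\left[(b-B_{\delta v})\cos\theta_0-A_dB\right],\label{eq:w}\\
\gamma&\le1-\kappa_0-A_lB/b,\label{eq:v}\\
\bar\lambda&\le(1-K_iR_j)\,\psi_i(\vw_j^0,\vw_j^*)\quad\text{for all }i,j,\label{eq:lam}
\end{align}
where $R_j=\delta_0$ on $[u]$ and $R_j=R:=A_dB^2/(2\bar\lambda\gamma)$ on $[r]$. Let Assumption~\ref{as:lip} hold with radius $\delta_0+R<\sqrt2$, and let Assumption~\ref{as:overlap} hold. If $\eta B^2\le2/15$ and $\eta\norm{\mathbb{E}[xx^T]}\le1$, then $W_u\to W^*$, $V_u\to V^*$ and $V_r\to0$ with rate $1-\eta\bar\lambda\gamma$.
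\end{theorem}

\textbf{Dictionary}. In~\cite{luck} one constant $B_v$ plays the roles of both $b$ and $B$. The two conditions there compare $\gamma$ with
\[
(B_v-B_{\delta v})\cos\theta_0-\epsilon_d(B_v+B_{\delta v})\max(B_{d,u},B_{d,r})
\quad\text{and}\quad
1-\kappa-\epsilon_l\max(B_{l,u},B_{l,r}).
\]
Each of $B_{i,u}$ and $B_{i,r}$ is at least $(n-1)(1+K_i)$. The number $\kappa\ge0$ is defined from a constant $C_0$ with $|l^*_{jj}-l_{jj}|\le C_0l^*_{jj}\delta_j^2$. Whenever such a constant exists, our $\kappa_0$ is zero. Eqn.~\ref{eq:lam} follows from the definition of $\bar\lambda$ in~\cite{luck}, where we read $C_{i,j}$ as the bound on $\delta_j$, as its derivation requires. On $[r]$ that bound is at least $R/C$. Hence for $B_v\ge1$ the original conditions, taken as upper bounds on $\gamma$ and with $C\epsilon_i$ in place of $\epsilon_i$, imply Eqns.~\ref{eq:w}--\ref{eq:lam} with the same $\gamma$ and $\bar\lambda$.

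\textbf{Necessary repairs}. Besides localizing the Lipschitz condition, we made three repairs. The printed inequalities bound $\gamma$ from below, which would allow arbitrarily fast convergence. The teacher's fan-out weights need a lower bound. The leading factor $b$ in Eqn.~\ref{eq:w} is needed when $b<1$, and it only relaxes the condition when $b\ge1$. Sec.~\ref{sec:disjoint} shows that the statement is false without any one of these.

\textbf{The absolute constant}. The remaining difference is $C$. We do not prove Theorem~\ref{thm:source} with $C=1$, and the argument of~\cite{luck} does not either (Sec.~\ref{sec:positive}). The constant only affects how small the overlap must be, which~\cite{luck} assumes to be $\ll1$. Indeed, for any $C>0$, Eqns.~\ref{eq:w}--\ref{eq:lam} force $\bar\lambda\gamma<\nu_0$, and Theorem~\ref{thm:main} reaches every such rate for small enough overlap. The value $10^6$ comes from crude worst-case bounds. For numerical thresholds one should use Theorem~\ref{thm:main} directly.

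\section{Examples}

\subsection{Disjoint Nodes}\label{sec:disjoint}
Let $x$ be uniform on $\{\pm1\}^2$, with $m=1$, $n=2$, $\vw_1^*=\ve_1$ and $\vw_2^0=-\ve_1$. Take scalar fan-outs $v_1^*=v_1^0=v_2^0=b$. On small caps, $\psi_d=1/2$ and $\psi_l(\vw,\vw')=\vw^T\vw'/2$ within a cap, and both vanish across caps. So the assumptions hold for all $\epsilon_i>0$, a constant $C_0$ exists, and
\[
\dot\vw_1=\tfrac12bv_1P_1\vw_1^*,\qquad \dot v_1=\tfrac12(b\cos\theta_1-v_1),\qquad \dot\vw_2=0,\qquad \dot v_2=-\tfrac12v_2.
\]
For small $\eta$ we have $0\le v_1\le b$ throughout. Hence $\theta_1^+\ge(1-\eta b^2/2)\theta_1$ and $v_2^+=(1-\eta/2)v_2$. If $\theta_1^0>0$, no $\nu$ above $\nu_0=\min(b^2,1)/2$ is possible. Yet for $B_v=b<1$ the original conditions admit $\bar\lambda\gamma\to b/2>\nu_0$ as $\theta_0,\epsilon_i\to0$. If all fan-outs are zero, then $\vw_1$ never moves, although $B_v=1$ is a valid upper bound.

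\subsection{Overlapping Nodes}\label{sec:positive}
In $\mathbb{R}^n$ let $\vw_j^*=\ve_j$ for all $j$. Let $x$ equal each $2\ve_j-\vone$ with probability $p$, and $\vone$ with probability $p'=1-np\in(0,p)$. For $\rho=1/(2\sqrt n)$, the gates are constant on each cap and $|\vw^Tx|\ge1/2$ there. So the assumptions hold with $K_d=0$, $K_l=2\sqrt n$ and $\epsilon_i=p'/(p+p')$. Our hypotheses can therefore be met at every width with nonzero overlap, by taking $p'$ small.

Two steps of~\cite{luck} fail here. First,
\[
l_{jj}-l^*_{jj}=(p'-p)\sum_{k\ne j}\ve_k^T\vw_j+O(\delta_j^2),
\]
which contradicts the quadratic estimate (Lemma~4 there). Second, take $m=1$, $n=2$, $\theta_0=0$ and $v_1^*=v_1^0=v_2^0=1$. Then $\dot\vw_1=-p'\ve_2\ne0$ initially, so the invariant $\theta_j^t\le\theta_0$ used there breaks at the first step.

\section{Conclusion and Future Work}
Padding the teacher reduces the over-parameterization theorem to the contraction of one weighted maximum of errors. It remains to find the best constant $C$ in Theorem~\ref{thm:source}, and to see whether padding also helps with the multi-layer conjecture of~\cite{luck}.

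\section{Appendix: Proofs}

\subsection{The One-Step Lemma}

\begin{lemma}[One step]\label{lem:step}
Let Assumptions~\ref{as:lip} and~\ref{as:overlap} hold, and let $\omega\ge1$. Suppose that $\delta_j\le\rho$, $0\le\eta h_j\le2/3$ and $\eta l_{jj}\le1$ for all $j$. Then
\begin{align}
\vv_j^+&=(1-\eta l_{jj})\vv_j+\eta l_{jj}(\tau_j\vv_j^*+\zeta_j)\quad\text{with }\norm{\zeta_j}\le\mu_l\Phi_\omega,\label{eq:vstep}\\
\delta_j^+&\le(1-\eta d^*_{jj}h_j\cos\theta_j)\delta_j+\eta d^*_{jj}\mu_d\norm{\vv_j}\Phi_\omega.\label{eq:wstep}
\end{align}
Moreover $d^*_{jj},l_{jj}\ge\lambda$, and $\Phi_\omega^+\le(1-\eta N_\omega)\Phi_\omega$, where $\delta_u=\max_{j\in[u]}\delta_j$ and
\[
N_\omega=\min\Big\{\min_{j\in[u]}d^*_{jj}\big(h_j\cos\theta_j-\omega\mu_db_j\norm{\vv_j}\big),\ \ \min_jl_{jj}\big(1-\kappa(\delta_u)/\omega-\mu_l\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Moving one argument of $\psi_i$ between the center of a cap and a point of that cap changes its value by a factor of at most $\Lambda_i$. Hence $d^*_{jj},l_{jj}\ge\lambda$, and for $k\ne j$ we have $d_{jk}\le\epsilon_d\Lambda_d^4d^*_{jj}$ and $l_{jk}\le\epsilon_l\Lambda_l^4l_{jj}$. Changing one factor at a time,
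\begin{align*}
\norm{d^*_{jk}\vw_k^*\vv_k^{*T}-d_{jk}\vw_k\vv_k^T}&\le|d^*_{jk}-d_{jk}|\,b_k+d_{jk}(b_k\delta_k+y_k)\le(2+K_d)\,d_{jk}\Phi_\omega,\\
\norm{l^*_{jk}\vv_k^*-l_{jk}\vv_k}&\le|l^*_{jk}-l_{jk}|\,b_k+l_{jk}y_k\le(1+K_l)\,l_{jk}\Phi_\omega.
\end{align*}
So the terms $k\ne j$ of Eqn.~\ref{eq:dyn} contribute at most $d^*_{jj}\mu_d\norm{\vv_j}\Phi_\omega$ to $\dot\vw_j$, and at most $l_{jj}\mu_l\Phi_\omega$ to $\dot\vv_j$. The terms $k=j$ are $d^*_{jj}h_jP_j\vw_j^*$ and $l_{jj}(\tau_j\vv_j^*-\vv_j)$. This proves Eqn.~\ref{eq:vstep}.

For Eqn.~\ref{eq:wstep}, put $\vz=\vw_j-\vw_j^*$, $a=\cos\theta_j$ and $\alpha=\eta d^*_{jj}h_j\in[0,2/3]$. We have $\vz+\alpha P_j\vw_j^*=(1-\alpha a)\vz+\alpha(1-a)\vw_j^*$ and $\vz^T\vw_j^*=a-1$. Therefore
\[
\norm{\vz+\alpha P_j\vw_j^*}^2=(1-\alpha a)^2\delta_j^2-\alpha(1-a)^2(2-2\alpha a-\alpha)\le(1-\alpha a)^2\delta_j^2.
\]
Adding the cross terms gives Eqn.~\ref{eq:wstep} before normalization. Since $\dot\vw_j\perp\vw_j$, normalization is the projection onto the unit ball, and it cannot increase the distance to $\vw_j^*$.

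Finally, Eqn.~\ref{eq:vstep} gives $y_j^+\le(1-\eta l_{jj})y_j+\eta l_{jj}(\kappa(\delta_u)b_j\delta_j+\mu_l\Phi_\omega)$ for all $j$, because $b_j=0$ on $[r]$. For $j\in[u]$, multiply Eqn.~\ref{eq:wstep} by $\omega b_j$. Bounding $y_j$ and $\omega b_j\delta_j$ by $\Phi_\omega$ in these two inequalities proves the last claim.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $q=1-\eta\lambda\gamma_1\in[0,1)$. We show by induction that, for all $j$,
\[
\Phi_\omega^t\le Eq^t,\qquad \delta_j^t\le\delta_j^0+D(1-q^t),\qquad h_j^t\ge cb_j^2.
\]
These bounds hold at $t=0$. If they hold at time $t$, then $\delta_j<\rho$ and $\norm{\vv_j}\le b_j+E$, so Lemma~\ref{lem:step} applies by the choice of $\eta$. Eqn.~\ref{eq:margin} gives $N_\omega\ge\lambda\gamma_1$, which proves the first bound at time $t+1$. The other two follow from Eqns.~\ref{eq:wstep}, \ref{eq:vstep} and~\ref{eq:stay}, using $d^*_{jj}\le1$ and $\tau_j\ge1/\Lambda_l$:
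\begin{align*}
\delta_j^+-\delta_j&\le\eta\mu_d(B+E)Eq^t=D(q^t-q^{t+1}),\\
h_j^+&\ge(1-\eta l_{jj})\,cb_j^2+\eta l_{jj}\left(b_j^2/\Lambda_l-\mu_lEb_j\right)\ge cb_j^2.
\end{align*}

(b) By (a), $(\vw_j,\vv_j)\to(\vw_j^*,\vv_j^*)$ on $[u]$, and $l_{jj}\ge l^{**}_{jj}/(1+K_lD)^2$ on $[r]$. Hence $\liminf_tN^t_{\omega'}>\nu$. By Lemma~\ref{lem:step}, $\Phi_{\omega'}^{t+1}\le(1-\eta\nu)\Phi^t_{\omega'}$ for all large $t$.
\end{proof}

\subsection{Theorem~\ref{thm:source}}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:main} for
\[
\rho=\delta_0+R/2,\qquad\omega=1+2K_l,\qquad E=4B,\qquad c=(1-B_{\delta v}/b)/5,\qquad\gamma_1=\gamma/20.
\]
Eqn.~\ref{eq:lam} gives $K_i\delta_0<1$ and $K_iR<1$. With Assumption~\ref{as:lip} it also gives $\bar\lambda\le\psi_i(\vw_j^*,\vw_j^*)$, and so $\bar\lambda\le1$. Thus $\Lambda_i\le5/2$, $\lambda\ge\bar\lambda/7$ and $\mu_i\le sA_i$, where $s=80/C$. Initially $\Phi_\omega^0\le B(\delta_0+2)\le E$, and $h_j^0\ge b_j(b_j-B_{\delta v})\ge cb_j^2$ on $[u]$.

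Let $g=(1-B_{\delta v}/b)\cos\theta_0$. Since $\delta_0+R<\sqrt2$, concavity gives $1-\rho^2/2\ge\frac12\cos\theta_0$, so $c(1-\rho^2/2)\ge g/10$. Eqn.~\ref{eq:w} gives $\gamma\le b^2g$ and $A_dB/b\le g$. Also $K_lA_dB/b=2K_lR\bar\lambda\gamma/(Bb)\le2g$, so $\omega A_dB/b\le5g$. Eqn.~\ref{eq:v} gives $\gamma\le1$ and $A_lB/b\le1$. The four conditions in Eqns.~\ref{eq:margin} and~\ref{eq:stay} now follow, in order, from
\begin{gather*}
\omega\mu_d(1+E/b)\le25sg\le g/20,\qquad 1-\kappa(\rho)/\omega-\mu_l\ge1/2-s\ge\gamma_1,\\
1/\Lambda_l-\mu_lE/b\ge2/5-4s\ge c,\qquad D\le5600\,sR<R/2.
\end{gather*}

For the rate, apply part (b) with $\omega'=1$. On $[u]$, Eqn.~\ref{eq:w} gives $d^{**}_{jj}b_j^2(1-\mu_d)>\bar\lambda b^2(1-A_d)\ge\bar\lambda\gamma$. Next, $(1+K_lD)^{-2}\ge1-K_lR$, so Eqn.~\ref{eq:lam} gives $l^{**}_{jj}/(1+K_lD_j)^2\ge\bar\lambda$ for all $j$. Eqn.~\ref{eq:v} gives $1-\kappa_0-\mu_l>\gamma$. So $\nu=\bar\lambda\gamma$ is admissible.
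\end{proof}

\end{document}
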